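\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ae}{\tilde A_{\mathrm{ext}}}
\newcommand{\Be}{\tilde B_{\mathrm{ext}}}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\Ve}{\mathcal V_{\mathrm{ext}}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{\bf Controllability across a Closure Relation --\\
a Short Proof Using One Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gl\"uck, Hastir, Jacob and Wagener compare a lossless port-Hamiltonian system
with off-diagonal generator and bounded input in the first component to the
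dissipative system obtained by closing its second port. They show that
approximate controllability passes from the lossless system to the dissipative
one, and back again if the upper coupling operator is injective and the
dissipative generator has compact resolvent. We give a short proof of this
theorem. The converse comes from subtracting two vectors at a single
non-resonant frequency, and involves no eigenvectors, compact embeddings or
analytic continuation. In place of the compact resolvent, it only needs one
negative number in the resolvent set of the dissipative generator.
\end{abstract}

\section{Introduction}

A linear system is approximately controllable if the states that can be reached
from rest form a dense set \cite{CZ}. When one model is built from another, it
is useful to know that this property has to be checked for only one of them.
\smallskip

In port-Hamiltonian modelling, closure relations are such a construction: they
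turn a wave equation into a heat equation, for instance. Zwart, Le Gorrec and
Maschke \cite{ZLM} and Schwenninger and Zwart \cite{SZ} used them to obtain
semigroup generators, and Gl\"uck, Jacob, Meyer, Wyss and Zwart \cite{GJMWZ} to
obtain stability. Controllability was taken up by Gl\"uck, Hastir, Jacob and
Wagener \cite{GHJW}. For off-diagonal generators, their main theorem transfers
approximate controllability from the lossless to the dissipative system and,
under an injectivity and a compactness assumption, in the opposite direction.
Most of the work goes into this converse. It applies Fattorini's eigenvector
criterion to both systems, and for this purpose an appendix carries compactness
of the resolvent from one generator to the other.
\smallskip

There is a close classical relative. Fattorini \cite{Fat} and later Triggiani
\cite{Tri} compared the controllability of $\dot x=Ax+Bu$ and of
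$\ddot x=Ax+Bu$. The idea of exploiting the two square roots $\pm\lambda$ of
the spectral parameter $\lambda^2$, under a condition on the resolvent set of
$A$, goes back to that theory, where one passes from one root to the other by
analytic continuation. A related fact, due to Wermer \cite{Wer}, is that the
closed invariant subspaces of a unitary operator with a gap in its spectrum are
reducing. None of these results is used below.
\smallskip

In this article we prove the full main theorem of \cite{GHJW} from basic
semigroup and Hilbert space facts. For the first implication we keep the
resolvent computation of \cite{GHJW}. Our contribution is the proof of the
converse. It rests on the observation that both square roots $\pm\ii\omega$ of
a negative number lie on the boundary of the right half-plane. If this number
is in the resolvent set of the dissipative generator, continuity alone lets us
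reach both roots, and a subtraction separates the two components of the state.
Compactness serves only to guarantee that such a number exists.
\smallskip

Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:main}
contains the theorem and its proof. Section~\ref{sec:example} illustrates the
role of the spectral assumption, and Section~\ref{sec:concl} concludes.

\section{Setting}\label{sec:setting}

We use the assumptions and notation of \cite[Sec.~V]{GHJW}. Let $X_1,X_2,U$ be
complex Hilbert spaces and $B\in\mathcal L(U,X_1)$. Let
$A_{12}:\D(A_{12})\subset X_2\to X_1$ be closed and densely defined, and put
$A_{21}=-A_{12}^*$, so that
\begin{equation}\label{eq:ran}
  \overline{\ran A_{21}}=(\ker A_{12})^\perp .
\end{equation}
Let $R=R^*\in\mathcal L(X_2)$ satisfy $R\ge cI$ for some $c>0$. The lossless
system on $X_1\times X_2$ and the dissipative system on $X_1$ are given by
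\[
  \Ae=\begin{bmatrix}0&A_{12}R\\ A_{21}&0\end{bmatrix},\quad
  \Be=\begin{bmatrix}B\\0\end{bmatrix}
  \qquad\text{and}\qquad
  A_R=A_{12}RA_{21},\quad B_R=B.
\]
Products have their natural domains, and
$\D(\Ae)=\D(A_{21})\times\D(A_{12}R)$.

Both systems are well posed. The operator $\Ae$ is skew-adjoint for the
equivalent inner product $\langle x_1,y_1\rangle+\langle x_2,Ry_2\rangle$. The
operator $A_R=-(R^{1/2}A_{21})^*(R^{1/2}A_{21})$ is self-adjoint with
$\sigma(A_R)\subset(-\infty,0]$, because $C^*C$ is self-adjoint and
nonnegative for every closed, densely defined $C$ \cite[Thm.~V.3.24]{Kato}.
Hence both generate contraction $C_0$-semigroups.

\begin{definition}
Let $A$ generate a contraction $C_0$-semigroup $T$ on a Hilbert space $X$, and
let $B\in\mathcal L(U,X)$. We write $\V(A,B)$ for the closure of the subspace
of all reachable states $\int_0^tT(t-s)Bu(s)\,\mathrm ds$, where $t>0$ and
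$u\in\mathrm L^2([0,t];U)$. The pair $(A,B)$ is \emph{approximately
controllable} if $\V(A,B)=X$.
\end{definition}

The following description of this space is standard, cf.~\cite[Chap.~6]{CZ}.
We include its proof.

\begin{lemma}\label{lem:V}
The space $\V=\V(A,B)$ satisfies
\[
  \V=\overline{\spn}\{T(t)Bu: t\ge0,\ u\in U\}
    =\overline{\spn}\{(\lambda-A)^{-1}Bu:\lambda>0,\ u\in U\}.
\]
It contains $\ran B$, it is invariant under $(\lambda-A)^{-1}$ for
$\re\lambda>0$, and $Ax\in\V$ for all $x\in\V\cap\D(A)$.
\end{lemma}

\begin{proof}
A vector $y$ is orthogonal to $\V$ if and only if the bounded continuous
function $t\mapsto\langle T(t)Bu,y\rangle$ vanishes for every $u\in U$; for
``only if'', take constant inputs and differentiate. By uniqueness of the
Laplace transform, this is equivalent to
$\langle(\lambda-A)^{-1}Bu,y\rangle=0$ for all $\lambda>0$ and $u\in U$. So
the three spaces coincide. The second one contains $\ran B$ and is
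$T$-invariant. The remaining claims follow from
$(\lambda-A)^{-1}x=\int_0^\infty \mathrm e^{-\lambda t}T(t)x\,\mathrm dt$ and
$Ax=\lim_{t\downarrow0}(T(t)x-x)/t$.
\end{proof}

\section{The main result}\label{sec:main}

The next statement contains the main theorem of \cite{GHJW}. It adds the
conclusion on $\ker A_{12}$ in (a) and the more general spectral assumption
in~(b).

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, the following hold.
\begin{enumerate}
\item[(a)] If $(\Ae,\Be)$ is approximately controllable, then so is
$(A_R,B_R)$, and $\ker A_{12}=\{0\}$.
\item[(b)] Suppose that $A_R$ has compact resolvent or, more generally, that
$-\omega^2\in\rho(A_R)$ for some $\omega>0$. If $(A_R,B_R)$ is approximately
controllable and $\ker A_{12}=\{0\}$, then $(\Ae,\Be)$ is approximately
controllable.
\end{enumerate}
\end{theorem}

An operator with compact resolvent has at most countable spectrum, so the
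first assumption in (b) does imply the second.

\begin{proof}
Write $\Ve=\V(\Ae,\Be)$ and $\V_R=\V(A_R,B_R)$. For $v\in X_1$ and
$\lambda^2\in\rho(A_R)$ define
\[
  F_v(\lambda):=(\lambda w,\,A_{21}w),\qquad\text{where }
  w=(\lambda^2-A_R)^{-1}v .
\]
Since $w\in\D(A_R)$, we have $F_v(\lambda)\in\D(\Ae)$ and
$(\lambda-\Ae)F_v(\lambda)=(\lambda^2w-A_Rw,\,0)=(v,0)$. If $\re\lambda>0$,
then $\lambda^2\in\rho(A_R)$ and $\lambda\in\rho(\Ae)$, so
\begin{equation}\label{eq:res}
  F_v(\lambda)=(\lambda-\Ae)^{-1}(v,0),\qquad\re\lambda>0 .
\end{equation}
Moreover, $F_v$ is continuous wherever it is defined. Indeed, $w$ and
$A_Rw=\lambda^2w-v$ depend continuously on $\lambda$, and hence so does
$A_{21}w$, because
$c\|A_{21}h\|^2\le-\langle A_Rh,h\rangle\le\|A_Rh\|\,\|h\|$ for all
$h\in\D(A_R)$.
\smallskip

(a) By Lemma~\ref{lem:V} and \eqref{eq:res}, the vectors $F_{Bu}(\lambda)$
with $\lambda>0$ and $u\in U$ span a dense subspace of $\Ve$, and they lie in
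$\V_R\times\ran A_{21}$. So $\Ve=X_1\times X_2$ forces $\V_R=X_1$ and, by
\eqref{eq:ran}, $\ker A_{12}=\{0\}$.
\smallskip

(b) Consider the closed subspace and the bounded self-adjoint operator
\[
  M:=\{v\in X_1:(v,0)\in\Ve\}\supset\ran B,
  \qquad K:=(-\omega^2-A_R)^{-1}.
\]
Let $v\in M$. By \eqref{eq:res} and Lemma~\ref{lem:V}, we have
$F_v(\lambda)\in\Ve$ for $\re\lambda>0$, and by continuity also for
$\lambda=\pm\ii\omega$. These two numbers have the same square, so
\begin{equation}\label{eq:key}
  (2\ii\omega Kv,\,0)=F_v(\ii\omega)-F_v(-\ii\omega)\in\Ve .
\end{equation}
Thus $KM\subset M$. As $K$ is self-adjoint, the orthogonal projection onto $M$
commutes with $K$, and therefore with
\[
  (\mu-A_R)^{-1}=K\bigl(I+(\mu+\omega^2)K\bigr)^{-1},\qquad\mu>0 .
\]
(The operator in parentheses equals $(\mu-A_R)K$, so it is bijective.) Hence
$M$ contains all the vectors $(\mu-A_R)^{-1}Bu$, and $M\supset\V_R=X_1$. This
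means that $X_1\times\{0\}\subset\Ve$.

For $v\in\D(A_{21})$, Lemma~\ref{lem:V} now gives
$(0,A_{21}v)=\Ae(v,0)\in\Ve$. Since $\ran A_{21}$ is dense by \eqref{eq:ran},
we conclude that $\Ve=X_1\times X_2$.
\end{proof}

\begin{remark}
The proof of the converse in \cite{GHJW} needs Fattorini's criterion,
eigenvector bases for both generators, and compactness of the resolvent of
$\Ae$. The last point is derived in \cite[Prop.~A.1]{GHJW} from three lemmas,
by means of quadratic forms, Schauder's theorem and a closed range argument.
Identity \eqref{eq:key} makes all of this unnecessary. In contrast with the
classical continuation argument, $\lambda$ never leaves the closed right
half-plane, and holomorphy of $F_v$ is not needed.
\end{remark}

\section{Example}\label{sec:example}

The following example on the half-line is not needed for the proof. It shows
that Theorem~\ref{thm:main}(b) applies to operators without compact resolvent,
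and that its spectral assumption cannot simply be deleted.

Let $X_1=X_2=\mathrm L^2(0,\infty)$, $U=\mathbb C$, $R=I$ and $m\ge0$. Write
$e_k(\xi)=\mathrm e^{-k\xi}$ for $k>0$, and set $Bu=ue_1$ and
\[
  A_{12}f=f'-mf\ \text{ on }\mathrm H^1(0,\infty),\qquad
  A_{21}f=f'+mf\ \text{ on }\mathrm H^1_0(0,\infty).
\]
Then $A_{21}=-A_{12}^*$, and $\ker A_{12}=\{0\}$ because $\mathrm e^{m\xi}$ is
not square integrable. Further, $A_Rf=f''-m^2f$ on
$\mathrm H^2(0,\infty)\cap\mathrm H^1_0(0,\infty)$. For $\lambda>0$ with
$k:=\sqrt{\lambda^2+m^2}\ne1$, differentiation shows that
\begin{equation}\label{eq:ex}
  w:=(\lambda^2-A_R)^{-1}e_1=\frac{e_1-e_k}{k^2-1}.
\end{equation}
Since $e_1$ and $w$ lie in $\V_R$, so does $e_k$ for every $k>\max\{1,m\}$. By
uniqueness of the Laplace transform, these functions span a dense subspace.
Thus $(A_R,B_R)$ is approximately controllable for every $m\ge0$.

If $m>0$, then $\sigma(A_R)\subset(-\infty,-m^2]$, and $(\Ae,\Be)$ is
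approximately controllable by Theorem~\ref{thm:main}(b) with $\omega=m/2$.
Here $A_R$ has no eigenvectors, since no nonzero solution of $f''=\mu f$,
$f(0)=0$, is square integrable. In particular, its resolvent is not compact.

If $m=0$, then $k=\lambda$, and by \eqref{eq:ex} the two components of
$F_{e_1}(\lambda)$ add up to $\lambda w+w'=e_1/(\lambda+1)$. By continuity
this also holds for $\lambda=1$. Therefore $\Ve$ is contained in the proper
closed subspace $\{(x_1,x_2):x_1+x_2\in\mathbb Ce_1\}$, and $(\Ae,\Be)$ is not
approximately controllable.

\section{Conclusion and perspectives}\label{sec:concl}

Both implications in the main theorem of \cite{GHJW} follow from the single
formula \eqref{eq:res}. The first uses it on the positive real axis, and the
converse uses its limits at two points $\pm\ii\omega$ with
$-\omega^2\in\rho(A_R)$. Our argument relies on the boundedness of $B$, in
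particular through the inclusion $\ran B\subset M$. An extension to boundary
control would require a substitute for this inclusion.

\section*{AI disclosure}
This article was written by an AI system. The earlier works cited in the
introduction, other than \cite{GHJW}, are described largely from memory and
only for the purpose of attribution.

\end{document}
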